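\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\xm}{x_{\max}}

\title{Bayesian Optimization with Unknown Search Space:\\
A Short Proof of Global $\epsilon$-Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ha et al.\ (2019) introduced a version of GP-UCB that enlarges its own search space. Their main theorem says that it finds a point within $\epsilon$ of the optimal value in finitely many iterations, with probability at least $1-\delta$. We give a short proof of this theorem from first principles. The pigeonhole principle replaces the theory of maximum information gain, and one application of Markov's inequality replaces the discretized confidence bounds and their union bound over time. The algorithm and its parameters are unchanged. The proof also gives more: the probability of success tends to one with the number of expansions.
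\end{abstract}

\section{Introduction}

A search box is only a guess. If it misses the optimum, no amount of sampling inside it will help. The GPUCB-UBO algorithm of Ha et al.\ \citep{Ha2019} deals with this by running GP-UCB until the confidence bounds indicate that at most $\epsilon$ remains to be gained, and then enlarging the box. Their main theorem \citep[Theorem 5.1]{Ha2019} states that the algorithm reaches \textit{global $\epsilon$-accuracy} in finite time with probability at least $1-\delta$.

The original proof rests on the regret analysis of Srinivas et al.\ \citep{Srinivas2010}. To show that each expansion takes place, it uses bounds on the maximum information gain, which come from eigenvalue estimates for each kernel class. To show accuracy, it uses confidence bounds that hold simultaneously at all iterations and on a sequence of ever finer grids.

In this paper we show that neither tool is needed. An expansion requires just one query with small posterior variance, and the pigeonhole principle supplies one. For accuracy, we look only at the iteration that triggers an expansion. If the recommendation is then inaccurate, either its lower confidence bound is wrong, or the upper confidence bound is wrong on a whole ball around the optimum. A first moment calculation shows that both are unlikely. Our contributions are:
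\begin{itemize}
\item Proving the convergence theorem of \citep{Ha2019} without using any lemma from \citep{Ha2019} or \citep{Srinivas2010};
\item Showing that, for an explicit recommendation, the probability of success tends to one; and,
\item Reproving the other theorem of \citep{Ha2019}, on the size of an expansion, in a few lines.
\end{itemize}

Section 2 recalls Gaussian process regression and earlier work. Section 3 fixes the problem, and Section 4 describes the algorithm. Section 5 states the convergence results, and Section 6 concludes. Complete proofs are in Appendix A.

\section{Background and Related Work}

\subsection{Background}

Let $f$ be a centered Gaussian process (GP) on $\R^d$ with kernel $k$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Write $\cD_{t-1}$ for the data available before iteration $t$, and $x\in\cD_{t-1}$ if $x$ is one of its locations. Let $\mathbf y$ be the vector of observations, $\mathbf K$ the kernel matrix of the locations, and $\mathbf k(x)$ the vector of kernel values between $x$ and the locations. Set
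\[
\mu_{t-1}(x)=\mathbf k(x)^T(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y,
\qquad
\sigma^2_{t-1}(x)=k(x,x)-\mathbf k(x)^T(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(x).
\]
For a parameter $\beta_t>0$, the upper and lower confidence bounds are
\[
U_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},
\qquad
L_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}.
\]
We use two textbook facts about these formulas \citep{Rasmussen2006}.
\begin{itemize}
\item[(G1)] Given $\cD_{t-1}$, the value $f(x)$ has law $\mathcal N(\mu_{t-1}(x),\sigma^2_{t-1}(x))$. Choosing queries from past data does not affect this, as it leaves the likelihood unchanged. So if $x$ and $\beta_t$ are determined by $\cD_{t-1}$, each of the events $f(x)>U_t(x)$ and $f(x)<L_t(x)$ has conditional probability at most $e^{-\beta_t/2}$.
\item[(G2)] $\sigma^2_{t-1}(x)=\min_w\{k(x,x)-2w^T\mathbf k(x)+w^T(\mathbf K+\sigma^2\mathbf I)w\}$. In words, it is the least mean squared error of a linear predictor $w^T\mathbf y$ of $f(x)$, computed with the locations held fixed.
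\end{itemize}

\subsection{Related Work}

Unknown search spaces were first treated by regularization, volume doubling \citep{Shahriari2016} and filtering \citep{Nguyen2017}. After \citep{Ha2019}, Tran-The et al.\ \citep{TranThe2020} obtained regret rates for a different algorithm with a prescribed expansion schedule, again by the methods of \citep{Srinivas2010}. Related stopping rules on a fixed domain are studied in \citep{Makarova2021,Wilson2024,Wang2026}. The only earlier proof for GPUCB-UBO that we know is the original one.

Our ingredients have precedents. Bounding the posterior variance through nearby observations appears in \citep{Shekhar2018,Lederer2019}. Controlling failures of a confidence bound in expectation is familiar from Russo and Van Roy \citep{Russo2014}. Replacing an optimum by a neighbourhood of known volume is a classical device, used for example by Blum and Kalai \citep{Blum1999}. Proposition~\ref{prop-grow} follows the eigenvalue argument of \citep{Ha2019}, and Proposition~\ref{prop-acq} uses their estimates far from the data. What we add is the combination of these ideas at a single stopping time.

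\section{Problem Setup}

In \citep[Eq.~(3)]{Ha2019}, the target $\xm$ is a maximizer of $f$ over an unknown bounded region $\cS_*$, which need not meet the user's initial box $\cS_{user}$. A point $x$ is \textit{globally $\epsilon$-accurate} if
\[
f(\xm)-f(x)\le\epsilon .
\]
We allow $\xm$ to be \emph{any} random point of $\R^d$, with arbitrary dependence on $f$. This includes the maximizer over any bounded $\cS_*$, fixed or random.

\begin{remark}
The region $\cS_*$ cannot be all of $\R^d$. For the kernels below, values at distant points are asymptotically independent, so $f$ is almost surely unbounded. Our proof makes no use of this fact.
\end{remark}

\section{The GPUCB-UBO Approach}

We keep the hypotheses of \citep{Ha2019}. Throughout, $B(x,R)$ is a closed Euclidean ball.

\begin{assumption}\label{as-prior}
The function $f$ is drawn from a centered GP with known kernel $k$, where $k(x,x)=\theta^2>0$ and $k(x,x')\to0$ as $\|x-x'\|\to\infty$.
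\end{assumption}

For $\gamma>0$, fix a radius $g(\gamma)>0$ such that $k(x,x')\le\gamma$ whenever $\|x-x'\|\ge g(\gamma)$.

\begin{assumption}\label{as-deriv}
The kernel is Squared Exponential or Mat\'ern. Each search space $\cS_j$ comes with constants $a_j,b_j>0$ such that, under the prior and with this set held fixed,
\begin{equation}\label{eq-deriv}
\Pr\Big\{\sup_{x\in\cS_j}|\partial_i f(x)|>v\Big\}\le a_je^{-(v/b_j)^2},
\qquad v>0,\quad i=1,\dots,d.
\end{equation}
\end{assumption}

Condition \eqref{eq-deriv} requires the Mat\'ern smoothness to exceed $1$, and the paths of $f$ are then continuously differentiable. The theorem in \citep{Ha2019} also lists finite dimensional linear kernels. None of them satisfies the standing Assumption~\ref{as-prior}, under which distant points give invertible kernel matrices of every size. So no case is lost; see also Remark~\ref{rem-linear}.

\subsection{Expansion Strategy}

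The algorithm runs in phases $j=0,1,2,\dots$. Phase $j$ searches a compact set $\cS_j$, and $r_j$ is the side length of a smallest axis-parallel cube containing it. We write $t$ for the overall iteration count and $s$ for the count within the current phase.

\paragraph{The acquisition function} In phase $j$, put $\ell_j=b_j\sqrt{\log(4da_j/\delta)}$ and
\begin{equation}\label{eq-beta}
\beta_t=2\log\frac{2\pi^2s^2}{3\delta}+2d\log\big(s^2d\,r_j\ell_j\big).
\end{equation}

\paragraph{When to expand} Phase $0$ has a single iteration. Phase $j\ge1$ ends as soon as
\begin{equation}\label{eq-trigger}
\max_{x\in\cS_j}U_t(x)-\max_{x\in\cD_t}L_t(x)+\frac1{s^2}\le\epsilon .
\end{equation}
Let $\tau_j$ and $T_j$ be the values of $t$ and $s$ at that iteration. The recommendation $\hat x_j$ is the point attaining the second maximum in \eqref{eq-trigger}. Ha et al.\ do not specify a recommendation, and their proof concerns the best evaluated point. Theorem~\ref{thm-main} covers both.

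\paragraph{How far to expand} Let $n=|\cD_{t-1}|$, let $\lambda$ be the largest eigenvalue of $(\mathbf K+\sigma^2\mathbf I)^{-1}$, and let $z=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y$. With $Z=\max(\sum_{z_i>0}z_i,\,-\sum_{z_i<0}z_i)$, set
\begin{equation}\label{eq-gamma}
\gamma=\min\left\{\sqrt{\frac{\theta^2-\big(\theta-\epsilon/(4\sqrt{\beta_t})\big)^2}{n\lambda}},\ \frac{\epsilon}{4Z}\right\},
\qquad
\cS=\bigcup_{x\in\cD_{t-1}}B\big(x,g(\gamma)\big).
\end{equation}
This is the formula of \citep[Theorem 4.1]{Ha2019} with the square completed. The next search space is $\cS$ or its enclosing box; our proofs apply to both.

As in \citep{Ha2019}, the parameters are understood to make the algorithm well defined, so $\beta_t$ and the radicand in \eqref{eq-gamma} are positive. All choices, including ties, are made by fixed measurable rules.

\begin{algorithm}[h]
\caption{GPUCB-UBO \citep{Ha2019}, written in phases}\label{alg}
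\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon>0$, $\delta\in(0,1)$, $\cS_0=\cS_{user}$, and data $\cD_0$ at a fixed nonempty set of locations.
\STATE $t\gets0$
\FOR{$j=0,1,2,\dots$}
\STATE $s\gets0$
\REPEAT
\STATE Increase $t$ and $s$ by one, and compute $\beta_t$ from \eqref{eq-beta}.
\STATE Query a maximizer $x_t$ of $U_t$ over $\cS_j$, and add the result to $\cD_{t-1}$ to form $\cD_t$.
\UNTIL{$j=0$ or \eqref{eq-trigger} holds}
\STATE Record $\hat x_j$, and build $\cS_{j+1}$ from \eqref{eq-gamma}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an initial location $x_0\in\cD_0$. Convergence uses only the following property of \eqref{eq-gamma}.

\begin{proposition}\label{prop-grow}
There are deterministic radii $R_j\to\infty$ such that $B(x_0,R_j)\subseteq\cS_j$ whenever phase $j\ge1$ is reached.
\end{proposition}

For completeness we also recover \citep[Theorem 4.1]{Ha2019}, which motivates \eqref{eq-gamma}. Its hypothesis on $\min U_t$ and its three cases turn out to be unnecessary. We do not use this result later.

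\begin{proposition}\label{prop-acq}
For any continuous nonnegative kernel satisfying Assumption~\ref{as-prior}, the set $\cS$ in \eqref{eq-gamma} satisfies $\sup_{\R^d}U_t\le\max_{\cS}U_t+3\epsilon/4$.
\end{proposition}

\section{Theoretical Analysis}

First, the algorithm cannot stay in one search space forever.

\begin{proposition}\label{prop-end}
Whatever values are observed, every phase ends after finitely many iterations.
\end{proposition}

Second, the recommendations made at the ends of late phases are accurate.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as-prior} and~\ref{as-deriv}, run Algorithm~\ref{alg} with $\epsilon>0$ and $\delta\in(0,1)$. For every random point $\xm$ of $\R^d$,
\begin{equation}\label{eq-main}
\lim_{j\to\infty}\Pr\{f(\xm)-f(\hat x_j)\le\epsilon\}=1 .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] For every sufficiently large $j$ there is a deterministic budget $T<\infty$ such that $x_{suggest}=\hat x_j$ satisfies
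\[
\Pr\{\tau_j\le T\ \text{ and }\ f(\xm)-f(x_{suggest})\le\epsilon\}\ge1-\delta .
\]
\item[(b)] Almost surely, $f(\xm)-\max_{x\in\cD_t}f(x)\le\epsilon$ for all sufficiently large $t$.
\end{itemize}
\end{theorem}

\paragraph{Discussion}
Part (a) is \citep[Theorem 5.1]{Ha2019} with a recommendation computed from the data. Part (b) is the same theorem for the best evaluated point, with probability one in place of $1-\delta$. Like the original statement, ours gives no numerical bound on the time needed.

The original proof first establishes \textit{local} $\epsilon$-accuracy on a fixed domain, and then applies it to a search space containing $\cS_*$. That step needs care, because both the space and its index depend on the data. We neither prove nor need a local guarantee in every phase. We use smoothness of the sample path only near $\xm$, and we apply the confidence bounds only conditionally on the data. The failure probability tends to zero because \eqref{eq-beta} pays for the volume of the whole search space, while the proof spends only the volume of one neighbourhood.

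\section{Conclusion}

The convergence of GPUCB-UBO follows from three elementary facts. The search spaces eventually contain every ball. Queries in a bounded set must cluster, which ends each phase. An inaccurate recommendation forces the confidence bounds to fail on a set much larger than expected. Information gain and uniform confidence bounds are not required.

\appendix

\section{Proofs of the Propositions and the Theorem}

\subsection{Background}\label{app-background}

Squared Exponential and Mat\'ern kernels are stationary, continuous and strictly positive. By stationarity, the law of the centered Gaussian vector $\nabla f(x)$ does not depend on $x$. Define
\[
\kappa=\E\|\nabla f(0)\|^2<\infty,
\qquad
\ell=\text{the median of }|\partial_1f(0)| .
\]
We have $\ell>0$, since otherwise $f$ would be constant along the first axis and $k$ would not decay. Integrating $\nabla f$ along a segment and applying Cauchy--Schwarz gives
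\begin{equation}\label{eq-incr}
\E\big(f(x)-f(x')\big)^2\le\kappa\|x-x'\|^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop-grow}}

The smallest eigenvalue of $\mathbf K+\sigma^2\mathbf I$ is at most its diagonal entry $\theta^2+\sigma^2$, so $\lambda\ge1/(\theta^2+\sigma^2)$. The set $\cS_j$ is built from $n\ge j$ observations. Hence \eqref{eq-gamma} gives
\[
\gamma\le\gamma_j:=\theta\sqrt{(\theta^2+\sigma^2)/j}.
\]
Put $R_j=\inf\{\|u\|:k(0,u)\le\gamma_j\}$. A vector $u$ of length $g(\gamma)$ has $k(0,u)\le\gamma\le\gamma_j$, so $g(\gamma)\ge R_j$ and $B(x_0,R_j)\subseteq\cS_j$. Finally $R_j\to\infty$, because $\gamma_j\to0$ and $k(0,\cdot)$ has a positive minimum on every ball. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop-acq}}

Let $F$ be the set of points at distance at least $g(\gamma)$ from every location in $\cD_{t-1}$. For $x\in F$ the entries of $\mathbf k(x)$ lie in $[0,\gamma]$, so
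\[
|\mu_{t-1}(x)|\le\gamma Z\le\frac\epsilon4,
\qquad
\theta^2\ge\sigma_{t-1}^2(x)\ge\theta^2-n\lambda\gamma^2\ge\Big(\theta-\frac{\epsilon}{4\sqrt{\beta_t}}\Big)^2 .
\]
Thus $U_t-\theta\sqrt{\beta_t}$ takes values in $[-\epsilon/2,\epsilon/4]$ on $F$. The claim follows, since $F$ contains both the complement of $\cS$ and a point of $\cS$, namely any boundary point. \hfill$\blacksquare$

\begin{remark}
The proof in \citep{Ha2019} also uses $k\ge0$, tacitly, and this hypothesis cannot be dropped. On $\R$, take $k(0,u)=(1-u^2)e^{-u^2/2}$, $g\equiv1$, and one observation $y<0$ at the origin. Then $U_t\le\sqrt{\beta_t}$ on $\cS=[-1,1]$, while $U_t(2)\to\infty$ as $y\to-\infty$.
\end{remark}

\subsection{Proof of Proposition \ref{prop-end}}

Suppose that phase $j\ge1$ never ends. For a positive integer $N$, cut a cube of side $r_j$ containing $\cS_j$ into $N^d$ cells of side $r_j/N$. Among the first $N^{d+1}+1$ queries of the phase, some $N+1$ lie in one cell. Let $x_t$ be the last of these. Its count within the phase satisfies $N<s\le N^{d+1}+1$, so $\beta_t=O(\log N)$ by \eqref{eq-beta}.

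Predict $f(x_t)$ by the average of the other $N$ observations. By (G2), \eqref{eq-incr} and convexity of the square,
\[
\sigma^2_{t-1}(x_t)\le\frac{\kappa d\,r_j^2}{N^2}+\frac{\sigma^2}{N}.
\]
Since $x_t$ maximizes $U_t$ over $\cS_j$ and belongs to $\cD_t$, the left side of \eqref{eq-trigger} is at most
\[
U_t(x_t)-L_t(x_t)+\frac1{s^2}
=2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+\frac1{s^2}
=O\Big(\sqrt{\frac{\log N}{N}}\Big).
\]
The implied constant does not depend on $N$. So \eqref{eq-trigger} holds for large $N$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-main}}

By Proposition~\ref{prop-end}, every $\tau_j$ is finite. Take $j$ large enough that $R_j>0$, and write $U,L,\beta$ for $U_t,L_t,\beta_t$ at $t=\tau_j$. Let $Q$ be the standard Gaussian probability measure on $\R^d$. We measure the failure of the confidence bounds by
\[
W_j=\mathbf 1\{f(\hat x_j)<L(\hat x_j)\}+T_j^{2d}\,Q\{x\in\R^d:f(x)>U(x)\}.
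\]

\paragraph{Step 1: $W_j$ is small on average.}
At $v=\ell_j$ the right side of \eqref{eq-deriv} equals $\delta/(4d)<1/2$. Since $x_0\in\cS_j$, the number $\ell_j$ is at least the median $\ell$ of $|\partial_1f(x_0)|$. Also $r_j\ge R_j$ by Proposition~\ref{prop-grow}. Hence \eqref{eq-beta} gives
\[
T_j^{2d}e^{-\beta/2}=\frac{3\delta}{2\pi^2T_j^2}\,(d\,r_j\ell_j)^{-d}\le(\ell R_j)^{-d}.
\]
The test \eqref{eq-trigger} uses the location $x_t$ but not the value observed there. So the event $\{\tau_j=t\}$ is determined by $\cD_{t-1}$, and on this event so are $T_j$, $\beta$, $U$, $L$ and $\hat x_j$. We may therefore apply (G1) on this event, at $\hat x_j$ and at each fixed $x$. Integrating over $x$ by Fubini's theorem and summing over $t$, we get
\begin{equation}\label{eq-mean}
\E W_j\le\E\big[(1+T_j^{2d})e^{-\beta/2}\big]\le2(\ell R_j)^{-d}.
\end{equation}

\paragraph{Step 2: an inaccurate recommendation makes $W_j$ large.}
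Let $B_*=B(\xm,1)$, let $p>0$ be the minimum of the density of $Q$ on $B_*$, and put
\[
h=\frac1{1+\max_{B_*}\|\nabla f\|},
\qquad
c=\min\big\{1,\ p\operatorname{vol}B(0,h)\big\}.
\]
The random variable $c$ is positive and does not depend on $j$. We claim that
\begin{equation}\label{eq-claim}
B_*\subseteq\cS_j\quad\text{and}\quad f(\xm)>f(\hat x_j)+\epsilon
\qquad\Longrightarrow\qquad W_j\ge c .
\end{equation}
If $f(\hat x_j)<L(\hat x_j)$, then $W_j\ge1\ge c$. Otherwise, every $x$ in the ball $B(\xm,h/T_j^2)\subseteq B_*$ satisfies
\[
f(x)\ \ge\ f(\xm)-\frac1{T_j^2}\ >\ L(\hat x_j)+\epsilon-\frac1{T_j^2}\ \ge\ U(x).
\]
The first inequality is the mean value theorem, and the last is \eqref{eq-trigger}. This ball has $Q$-measure at least $c\,T_j^{-2d}$, which proves \eqref{eq-claim}.

\paragraph{Step 3: conclusion.}
By \eqref{eq-claim}, Proposition~\ref{prop-grow}, Markov's inequality and \eqref{eq-mean}, for every $\eta>0$,
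\[
\Pr\{f(\xm)-f(\hat x_j)>\epsilon\}
\le\Pr\{\|\xm-x_0\|+1>R_j\}+\Pr\{c<\eta\}+\frac{2}{\eta(\ell R_j)^d}.
\]
Letting $j\to\infty$ and then $\eta\to0$ proves \eqref{eq-main}.

For (a), take any $j$ for which the left side is at most $\delta/2$, and then choose $T$ with $\Pr\{\tau_j>T\}\le\delta/2$. For (b), \eqref{eq-main} shows that almost surely some $\hat x_j$ is globally $\epsilon$-accurate, and this point belongs to $\cD_t$ for all $t\ge\tau_j$. \hfill$\blacksquare$

\begin{remark}\label{rem-linear}
Beyond Proposition~\ref{prop-grow} and \eqref{eq-deriv}, the last two proofs use only that $f$ is continuously differentiable and that $\nabla f(x)$ has a fixed law with $\ell>0$. The linear kernel $k(x,x')=x^Tx'$ has these two properties. The rule \eqref{eq-gamma} is undefined for it, because $g$ does not exist, but Theorem~\ref{thm-main} holds with any substitute rule that satisfies Proposition~\ref{prop-grow}.
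\end{remark}

\end{document}
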